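\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}

\title{Pure equilibria of stopping games on a time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$-player stopping games that end when the last player stops, and in which players may react to earlier stops. In continuous time, Zhou showed that uniformly continuous payoffs yield pure $\eps$-Nash equilibria for every $\eps>0$. We ask which $\eps$ can be guaranteed in pure strategies, for all horizons and filtrations, on a finite time grid of mesh $h$. If each payoff is $1$-Lipschitz in the player's own stopping time, the answer is $(1+o(1))\,hN/\log_2N$. If the payoffs are $1$-Lipschitz in all stopping times for the $\ell^1$ distance, which is the distance in Zhou's assumption, the answer for large $N$ lies between $hN^c$ and $O(h\sqrt{N\log N})$, with $c>0$ an absolute constant. Both lower bounds come from deterministic games.
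\end{abstract}

\maketitle

\section{Introduction}
On a filtered probability space, $N$ players each stop once, and player $i$ receives $U^i(t_1,\dots,t_N)$ after everybody has stopped. A player who sees another one stop may revise her plan. For a countable state space and payoffs with a modulus of continuity $r$ in the $\ell^1$ distance, Zhou proved that pure $\eps$-Nash equilibria exist in continuous time for every $\eps>0$, first for $N=2$ \cite{Z1} and then for general $N$ \cite{Z2}. In discrete time this fails because of simultaneous moves, and \cite[Section 4]{Z3} explains that continuity makes such moves unimportant in continuous time.

This suggests a quantitative improvement of \cite{Z1,Z2}: on a grid of mesh $h$ there should be a pure equilibrium with error at most a constant times $r(h)$. We investigate this constant. It equals $1$ for two players. In general it must grow like a power of $N$, and it is $O(\sqrt{N\log N})$. In particular, for large $N$ there is a deterministic game on the time interval $[0,1]$, with $1$-Lipschitz payoffs in $[-1,1]$, that has no pure $1/4$-Nash equilibrium on a certain uniform grid of more than $N^c$ dates. When continuity is assumed only in a player's own stopping time, we find the constant up to a factor $1+o(1)$: it is $N/\log_2N$.

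We first turn the construction of an equilibrium into a scheduling problem, using zero-sum values as threats. This use of threats follows \cite{Z1} and the argument of Mertens and Neyman for games of perfect information \cite{Me}. The new difficulty is that many players may wish to stop at once, while a player may regret stopping together with others. For the lower bounds we build games in which the resulting queue is necessarily long. One example uses linear dependence over $\mathbb F_2$. The other uses a rule that picks an element of every $m$-set and takes few values on each Hamming ball.

Our results concern finite grids and pure strategies, and the upper bounds allow any probability space. Under the assumption of \cite{Z1,Z2} we do not determine the exponent of $N$, and the exponent $c$ that we obtain is very small.

The zero-sum version of the game is due to Bayraktar and Zhou \cite{BZ}. For two players in discrete time, \cite{Z3} gives mixed equilibria, and pure ones when the moves are sequential. For multi-player Dynkin games in discrete time, pure $\eps$-equilibria are obtained in \cite{HHM} under an order condition on simultaneous stops. The closest quantitative work is that of Azrieli and Shmaya \cite{AS} on one-shot games in which each opponent has a small influence. Their upper bound does not apply here, since a change of strategy can move a stopping time across the whole horizon. Nor does their example, which needs a large gap between a player's two actions, whereas here waiting for one date costs little. We know of no earlier lower bound for these stopping games that grows with $N$.

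Section 2 states the results. Section 3 reduces the upper bounds to scheduling. Sections 4 and 5 prove the two theorems, except for a selection lemma that is proved in Section 6.

\section{The setup and the main results}
We take the mesh as the unit of time. Let $N\ge2$, $[N]:=\{1,\dots,N\}$, and let $(\Omega,\cF,(\cF_t)_{t=0,\dots,T},\PP)$ be a filtered probability space. Write $\E_t:=\E[\cdot|\cF_t]$. For $i\in[N]$ and $\mathbf t\in\{0,\dots,T\}^N$, the payoff $U^i(\mathbf t)$ is bounded and $\cF_{t_1\vee\dots\vee t_N}$-measurable. At each date $t<T$ the remaining players decide simultaneously whether to stop. Those left at $T$ stop then. A \emph{record} at $t$ lists who stopped before $t$, and when.

\begin{definition}
A stopping strategy assigns to each $t<T$ and each record at $t$ an event in $\cF_t$ on which the player stops, if she has not yet done so. A profile of stopping strategies is an $\eps$-Nash equilibrium if no player can raise her expected payoff by more than $\eps$ by changing her own strategy.
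\end{definition}

For $N=2$ these are the strategies $(\rho_0,\rho_1)$ of \cite{Z1}, restricted to the grid. We consider two assumptions.

\begin{assumption}\label{own}
$|U^i(\mathbf t)-U^i(\mathbf t')|\le|t_i-t_i'|$ whenever $\mathbf t$ and $\mathbf t'$ differ only in coordinate $i$.
\end{assumption}

\begin{assumption}\label{joint}
$|U^i(\mathbf t)-U^i(\mathbf t')|\le\sum_j|t_j-t_j'|$ for all $i,\mathbf t,\mathbf t'$.
\end{assumption}

Let $a_N$ (resp.\ $b_N$) be the infimum of those $\eps$ for which every $N$-player game satisfying Assumption \ref{own} (resp.\ \ref{joint}), with any horizon and filtration, has an $\eps$-Nash equilibrium. Our main results are the following.

\begin{theorem}\label{t1}
As $N\to\infty$,
$$a_N=\left(1+O\Big(\frac{\log\log N}{\log N}\Big)\right)\frac N{\log_2N}.$$
\end{theorem}

\begin{theorem}\label{t2}
There are constants $c,c'>0$ such that for all large $N$,
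$$N^c\le b_N\le c'\sqrt{N\log N}.$$
\end{theorem}

\begin{remark}
\normalfont Suppose that continuous-time payoffs satisfy $|U^i(\mathbf t)-U^i(\mathbf t')|\le r(\sum_j|t_j-t'_j|)$, as in \cite{Z1,Z2}. On the grid $\{0,h,\dots,Th\}$, one step in one coordinate changes them by at most $r(h)$. Hence the grid game has an $\eps$-Nash equilibrium for every $\eps>b_Nr(h)$.

Conversely, our example for Theorem \ref{t2} is deterministic, has $|U^i|\le T=3K$ with $K\ge N^c$, and has no $\eps$-Nash equilibrium for $\eps<K$. Divide times and payoffs by $T$, interpolate multilinearly, and extend constantly in each variable after time $1$. The resulting game satisfies the assumption of \cite{Z1,Z2} with $r(x)=x\wedge2$. It is the example announced in the introduction.
\end{remark}

\begin{remark}
\normalfont There is an easy bound $a_N\le N-1$. Allow player $i$ to stop only at $T$ and at dates congruent to $i$ modulo $N$. This game has a pure equilibrium by backward induction. In the unrestricted game, let the players treat each stop as if it took place at the stopper's next permitted date. Any deviation then earns within $N-1$ of a permitted one. The matching pennies game $T=1$, $U^1=-U^2=1_{\{t_1=t_2\}}$ of \cite[Remark 2.6]{Z3} gives $b_2\ge1$. Thus $a_2=b_2=1$.
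\end{remark}

\section{Zero-sum values and scheduling}
Assumption \ref{own} is in force in this section. We cut time into blocks of length $\ell\in\{1,2\}$. We may assume that $\ell$ divides $T$, by adding a date and truncating all stopping times at the old horizon in the payoffs. Below, $t$ is always a multiple of $\ell$.

Fix a player $i$, and let $H$ be a record of the other players at $t$. A \emph{plan} $p$ selects some of the remaining other players and gives each a stopping date in $\{t,\dots,t+\ell-1\}$. It produces a record $Hp$ at $t+\ell$. For $s\in\{0,\dots,T\}$, let $Y^i_T(H,s)$ be the payoff of $i$ if she stops at $s$, the players in $H$ stop as recorded, and the rest stop at $T$. Put $V^i_T(H):=Y^i_T(H,T)$, and recursively
\begin{align*}
Y^i_t(H,s)&:=\min_p\E_t\,Y^i_{t+\ell}(Hp,s),\\
V^i_t(H)&:=\max\Big\{Y^i_t(H,t),\ \min_p\E_t\,V^i_{t+\ell}(Hp)\Big\}.
\end{align*}
Since $Y^i$ is $1$-Lipschitz in $s$,
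\begin{equation}\label{e1}
Y^i_{t+\ell}(Hp,s)\le V^i_{t+\ell}(Hp)+\ell,\qquad t\le s\le t+\ell.
\end{equation}

\begin{lemma}\label{punish}
From date $t$ on, the other players have strategies that hold the $\cF_t$-conditional payoff of $i$ to at most $Y^i_t(H,s)$ if she stopped at $s<t$, and to at most $V^i_t(H)+\ell$ if she has not stopped.
\end{lemma}
\begin{proof}
Use backward induction. In the first case they play a plan that attains $Y_t^i(H,s)$. In the second they play a plan $p$ that minimizes $\E_tV^i_{t+\ell}(Hp)$. By the induction hypothesis and \eqref{e1}, they can then hold her to $V^i_{t+\ell}(Hp)+\ell$, whether or not she stops during the block.
\end{proof}

Now let $H$ be a record of all players at $t<T$. A remaining player $i$ is \emph{willing} if $V^i_t(H)=Y^i_t(H,t)$. A \emph{move} is a pair $(S,S')$ of disjoint sets of willing players with $|S'|\le\ell-1$. It instructs $S$ to stop at $t$, and it instructs $S'$ to stop at $t+1$ provided that all of $S$ did stop at $t$. Everybody else waits. For a remaining player $i\notin S\cup S'$, let
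$$\Delta_i(S,S'):=\E_tV^i_{t+\ell}(Hp)-V^i_t(H),\qquad\Delta_i(S):=\Delta_i(S,\emptyset),$$
where $p$ is the plan given by the move. If $i$ is not willing, then $\Delta_i\ge0$. If she is willing, then $\Delta_i\ge-\ell$ by \eqref{e1}.

Fix an integer $k\ge1$ and numbers
$$0<\gamma\le1/2,\qquad\theta:=6\ell\gamma^{-1}\ln N,\qquad\Theta\ge\theta.$$
A move is \emph{safe} if $\Delta_i(S\setminus\{i\})\le\Theta$ for all $i\in S\cup S'$. It \emph{serves} a willing player $i$ if $i\in S\cup S'$ or $\Delta_i(S,S')\ge\theta$.

\begin{proposition}\label{p1}
Suppose that almost surely, for every $t$, $H$ and every probability vector $w$ on the willing players, some safe move either stops at least $k$ players or serves a set of $w$-weight at least $2\gamma$. Then there is an $(\ell N/k+\theta+\Theta+6)$-Nash equilibrium.
\end{proposition}

\begin{proof}
We use an exponential potential, as in the multiplicative weights method \cite{AHK}. Each player has a counter $d_i$, initially $0$. At the start of a block give each willing player the weight $(1+\gamma)^{d_i}$, and let $W$ be the total weight. Choose a move by the first rule that applies, breaking ties in a fixed order.
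\begin{enumerate}
\item If some safe move stops at least $k$ players, use it.
\item If $W\ge N/\gamma$, use a safe move that serves weight at least $2\gamma W$.
\item If some safe move stops at least one player, use it.
\item Use the empty move.
\end{enumerate}
The choice is $\cF_t$-measurable. Under rule (4) no singleton is safe, so every willing player is served. After rules (2)--(4), reset the counters of the served players to $0$ and increase those of the other willing players by $1$. No other counters change.

Consider $\Phi:=\sum_{i=1}^N(1+\gamma)^{d_i}$. Rules (1) and (4) do not increase it. Neither does rule (2), because $(1+\gamma)(1-2\gamma)W+N\le W$. Rule (3) is used at most $N$ times and adds at most $\gamma W<N$ each time. Hence $\Phi\le N+N^2\le N^3$, and so $\ell d_i\le\theta$ at all times.

It follows that in a block of type (2)--(4) in which $i$ waits, $-\Delta_i$ is at most $\ell$ times the increment of $d_i$. There are at most $N/k$ blocks of type (1). Therefore, over any run of consecutive blocks in which $i$ waits,
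\begin{equation}\label{e2}
\sum(-\Delta_i)\le D:=\theta+\ell N/k.
\end{equation}

Let $\xi$ be the payoff of $i$ when all instructions are obeyed. Along this play $Y^i(\cdot,s)$ is a submartingale. So if the block starting at $t$ tells her to stop at $s$, then
\begin{equation}\label{e3}
\E_t\xi\ge Y_t^i(H,s)\ge V^i_t(H)-(s-t).
\end{equation}
If she is never told to stop, then $\xi=V^i_T$. By optional sampling, \eqref{e2} and \eqref{e3},
\begin{equation}\label{e4}
\E_t\xi\ge V^i_t(H)-D-1\quad\text{whenever $i$ has not stopped before $t$.}
\end{equation}

The strategies are as follows. Obey the instructions until the end of the first block in which somebody disobeys. Then punish her as in Lemma \ref{punish}, choosing the lowest index if several players disobey. Suppose that $i$ alone deviates, for the first time in the block that starts at $t$ and has the move $(S,S')$. Let $p$ be what the others actually do in this block. By Lemma \ref{punish} and \eqref{e1}, her payoff given $\cF_{t+\ell}$ is at most $V^i_{t+\ell}(Hp)+\ell$. There are three cases.

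\textbf{Case 1}: $i\notin S\cup S'$. The others act as intended in this block. By \eqref{e4} at $t+\ell$, her gain given $\cF_{t+\ell}$ is at most $D+3$.

\textbf{Case 2}: $i\in S$. The event of deviating belongs to $\cF_t$, and only $S\setminus\{i\}$ stops under $p$. By safety and \eqref{e3}, her gain given $\cF_t$ is at most $\Theta+2$.

\textbf{Case 3}: $i\in S'$. Only $S$ stops under $p$. Her gain given $\cF_{t+2}$ is at most
$$\zeta:=V^i_{t+2}(Hp)+2-Y^i_{t+2}(Hp,t+1).$$
We have $\zeta\ge0$ by \eqref{e1}, and $\E_t\zeta\le\Theta+3$ by safety and willingness. So this case contributes at most $(\Theta+3)\PP(i\in S')$ to her expected gain, whatever the event of deviating.

She deviates for the first time at most once, and the intended play tells her to stop at most once. Her total expected gain is thus at most $(D+3)+(\Theta+3)$.
\end{proof}

\section{Proof of Theorem \ref{t1}}
\subsection*{The upper bound}
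Take $\ell=1$, $\gamma=2^{-k}/k$ and $\Theta=\theta$. We check the hypothesis of Proposition \ref{p1}. For a set $S$ of willing players, let
$$\cl(S):=S\cup\{i\notin S\text{ willing}:\ \Delta_i(S)>\theta\}.$$
Call a list of willing players \emph{good} if no entry lies in the closure $\cl$ of the set of the other entries. The empty list is good. The entries of a good list are distinct and form a safe move $S$, which serves $\cl(S)$.

Suppose that no safe move stops $k$ players, and draw $k$ players independently from $w$. The resulting list is not good. A minimal sublist that is not good has an entry lying in the closure of its other entries, and those form a good list. There are $k2^{k-1}$ ways to choose the positions of a sublist and of one of its entries. By independence and the union bound,
$$1\le k2^{k-1}\max_{S\text{ safe}}w(\cl(S)).$$
So some safe move serves weight at least $2\gamma$, and Proposition \ref{p1} gives
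$$a_N\le N/k+12k2^k\ln N+6.$$
For $k=\lfloor\log_2N-4\log_2\log_2N\rfloor$ the second term is $O(N/\log^2N)$. This proves the upper bound.

\subsection*{The lower bound}
Both of our examples have the following form. Each player wishes to stop early, unless some early group of simultaneous stoppers makes it attractive for her to wait until the end.

\begin{lemma}\label{queue}
Let $K\ge1$ be an integer, and let $\delta_i$ be a nonnegative function on the subsets of $[N]\setminus\{i\}$, $i\in[N]$. Call $S\subset[N]$ stable if $\delta_i(S\setminus\{i\})>0$ for all $i\in S$. Suppose that every stable $S$ satisfies
\begin{equation}\label{e5}
|S|+\#\{i\notin S:\ \delta_i(S)<2K\}<N/K.
\end{equation}
Consider the game with trivial filtration, $T=3K$, and
$$U^i(\mathbf t):=\max\Big\{-t_i,\ \ t_i-2K-\min_{0\le s<K}\delta_i(S_s\setminus\{i\})\Big\},\qquad S_s:=\{j:t_j=s\}.$$
It satisfies Assumption \ref{own} and has no $\eps$-Nash equilibrium for $\eps<K$. If $|\delta_i(B)-\delta_i(B')|\le|B\triangle B'|$ for all $i,B,B'$, then it also satisfies Assumption \ref{joint}.
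\end{lemma}

\begin{proof}
The minimum does not depend on $t_i$, and a change in one $t_j$ alters each $S_s$ by at most one element. This gives the Lipschitz properties.

Let $\mathbf t$ be the outcome of an $\eps$-Nash equilibrium with $\eps<K$. Let $s<K$ and $i\in S_s$. She receives $-s\le0$. If she waits until $T$ instead, the other players who stop at $s$ are still $S_s\setminus\{i\}$. If $\delta_i(S_s\setminus\{i\})=0$, she thereby receives $K$, however the others react. Hence $S_0,\dots,S_{K-1}$ are stable.

Each player $i$ can get $0$ by stopping at once, so $U^i(\mathbf t)>-K$. Thus for some $s<K$, either $i\in S_s$, or $i\notin S_s$ and $\delta_i(S_s)<2K$. Summing \eqref{e5} over $s<K$ gives $N<N$.
\end{proof}

Let $k=\lceil\log_2(N+1)\rceil$, and identify the players with distinct nonzero vectors of $\mathbb F_2^k$. Put $\delta_i(B)=0$ if $B$ is linearly dependent or has sum $i$, and $\delta_i(B)=2K$ otherwise.

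A dependent set $S$ contains a nonempty subset $Z$ with sum $0$. If $Z=S$, then every $i\in S$ is the sum of $S\setminus\{i\}$. If $Z\ne S$, then $S\setminus\{i\}$ is dependent for $i\in S\setminus Z$. So a stable set $S$ is independent. It has at most $k$ elements, and its sum is the only possible $i\notin S$ with $\delta_i(S)<2K$. Thus \eqref{e5} holds when $K(k+1)<N$, and
$$a_N\ge\frac N{\lceil\log_2(N+1)\rceil+1}-1.$$
This completes the proof of Theorem \ref{t1}.\qed

\section{Proof of Theorem \ref{t2}}
\subsection*{The upper bound}
Take $\ell=2$, $\gamma=1/(8k)$ and $\Theta=\theta+2k+1$. Under Assumption \ref{joint}, backward induction shows that $Y^i$ and $V^i$ are $1$-Lipschitz in each date of the record. In particular,
\begin{equation}\label{e6}
\Delta_i(S,\{j\})\ge\Delta_i(S\cup\{j\})-1.
\end{equation}
Write $HB$ for the record at $t+2$ obtained when $B$ stops at $t$ and nobody stops at $t+1$. If $A\subset B$ and $i\notin B$, then
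\begin{equation}\label{e7}
V^i_{t+2}(HA)\le V^i_{t+2}(HB)+2|B\setminus A|.
\end{equation}
Indeed, any plan after $HB$ can be imitated after $HA$ by also stopping $B\setminus A$ at $t+2$, and the two records then differ by $2|B\setminus A|$. This bounds both terms in the definition of $V^i_{t+2}$. If $t+2=T$, these stops are automatic.

By \eqref{e7}, the set
$$\cl(B):=B\cup\{i\notin B\text{ willing}:\ \Delta_i(B)+2|B|>\Theta\}$$
increases with $B$. Define good lists as in Section 4, with this closure. Now sublists of good lists are good. Let $S$ be the set of entries of a good list. Then $(S,\emptyset)$ is safe, and so is $(S,\{j\})$ for every willing $j\notin\cl(S)$. If $|S|<k$, these moves serve $\cl(S)$ and, by \eqref{e6}, $\cl(S\cup\{j\})$ respectively.

Suppose that every safe move serves weight less than $2\gamma$. Draw $i_1,i_2,\dots$ independently from $w$, and let $\pi_n$ be the probability that $(i_1,\dots,i_n)$ is good. We claim that for $0\le n<k$,
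$$\pi_{n+1}\ge(1-2\gamma)\pi_n-2\gamma n\,\pi_{n-1},$$
where the last term is absent for $n=0$. The first term accounts for the event that $i_{n+1}$ lies in the closure of $S=\{i_1,\dots,i_n\}$. If it does not, a good list can be spoiled only because some $i_a$, $a\le n$, lies in the closure of $(S\setminus\{i_a\})\cup\{i_{n+1}\}$. In that case the other $n-1$ entries form a good list, whose closure does not contain $i_{n+1}$. Given all draws except $i_a$, the draw $i_a$ must therefore fall in a set served by a safe move. This has probability less than $2\gamma$, which proves the claim.

Since $2\gamma(2n+1)\le1/2$, induction gives $\pi_{n+1}\ge\pi_n/2$. So $\pi_k>0$, and some safe move stops $k$ players. Proposition \ref{p1} yields
$$b_N\le2N/k+192\,k\ln N+2k+7.$$
Take $k=\lceil\sqrt{N/\ln N}\rceil$.

\subsection*{The lower bound}
Linear dependence can be destroyed by changing one element, so it does not give a Lipschitz $\delta_i$. We replace it by the following lemma.

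\begin{lemma}\label{select}
There is a constant $A_0$ with the following property. For every large $n$ there are integers $N\le2^{A_0n}$ and $1\le m\le2^{-n}N$, and a choice of an element $o(S)\in S$ for each $m$-subset $S$ of $[N]$, such that
$$\#\{o(S):\ |S|=m,\ |S\triangle R|\le2^n\}\le2^{-n}N\qquad\text{for every }R\subset[N].$$
\end{lemma}

Let $K=2^{n-2}$. For $|S|>m$, define $o(S)$ by applying $o$ to the first $m$ elements of $S$. With $\min\emptyset=\infty$, put
$$\delta_i(B):=2K\wedge\min\{|B\triangle(S\setminus\{i\})|:\ |S|\ge m,\ o(S)=i\}.$$
This is $1$-Lipschitz in $B$. A stable set $R$ has $|R|<m$, since otherwise $i=o(R)$ violates stability. Suppose that $i\notin R$ and $\delta_i(R)<2K$. Then $i=o(S)$ for some $S$ with $|S\triangle R|\le2K$. As $|S|<m+2K$, the set of its first $m$ elements is within distance $4K=2^n$ of $R$. So the left side of \eqref{e5} is at most $2\cdot2^{-n}N<N/K$. By Lemma \ref{queue}, $b_N\ge2^{n-2}$.

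The proof of Lemma \ref{queue} is unaffected by extra players whose stops do not enter the payoffs. Hence $b_N\ge N^{1/A_0}/8$ for all large $N$. This completes the proof of Theorem \ref{t2}.\qed

\section{Proof of Lemma \ref{select}}
If $G$ is skew-symmetric, then $\sum_{i\in S}(G1_S)_i=0$, so some $i\in S$ passes the test $(G1_S)_i\ge0$. If $G$ is random, a constant fraction of all elements fail this test by a wide margin. A similar combination of a zero-sum identity with discrepancy appears in \cite[Section 4]{AS}. We apply such tests in $n$ successive stages, with graded scores that keep the procedure stable. Between the stages we hash the survivors into a set of proportional size, so that each stage costs only a constant factor in stability. Step 5 is the expander walk argument of \cite{AKS}. For a related problem, on Sperner labelings with few colors in each cell, see \cite{MV}.

We use three standard facts.
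\begin{itemize}
\item[(F1)] There is $c_0$ such that for each $\eta\le1/2$ there is an integer $d\in[2,\eta^{-c_0}]$ with the following property. For every large $L$ there are permutations $\psi_1,\dots,\psi_d$ of $\Z_L$ such that $f\mapsto d^{-1}\sum_uf\circ\psi_u$ has $L^2$ norm at most $\eta$ on functions of mean zero. (Take powers of bounded-degree expanders \cite{HLW}.)
\item[(F2)] An $L\times L$ matrix $X$ of independent standard normals satisfies $\PP(\|X\|>2\sqrt L+x)\le e^{-x^2/2}$ for $x>0$ \cite{DS}.
\item[(F3)] Suppose that a class of sets cuts at most $\sigma$ subsets out of any $M$ points. For $M$ i.i.d.\ points, the probability that the empirical frequency of some set in the class differs from its probability by more than $\eta$ is at most $8\sigma e^{-M\eta^2/32}$. For half-spaces in $\R^p$ and $M>p$, one can take $\sigma=(eM/(p+1))^{p+1}$ \cite[Chapters 12--13]{DGL}.
\end{itemize}
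We write $\clip(x):=x^+\wedge1$. Norms of vectors are Euclidean unless indicated otherwise.

\medskip\noindent\textbf{Step 1: constants and hashing.}
Let $Z$ be standard normal. For an integer $q$ put $\eta:=\PP(Z\ge-4)^q$. Let $C$ be the power of two in $[\eta^{-3},2\eta^{-3})$, take $d$ from (F1), and set
$$\beta:=\frac{(2q+2)^{-2q}}{48^2C},\qquad J:=\lceil\log_2(1/\beta)\rceil,\qquad D:=\lceil\log_2(edC/\beta)\rceil+1.$$
As $q\to\infty$, $\eta$ decays exponentially while $J,D=O(q\log q)$. So we can fix $q$ such that $\PP(Z\ge q-2)\le\eta$, $C\ge2^{33}$, and
\begin{equation}\label{e8}
\frac{(2q+1)\ln(eC)}C\le\frac{\eta^2}{100},\qquad3\sqrt\eta\,(q+1)J(J+1)D\le\frac14.
\end{equation}
Let $m:=2^{An}$ and $N:=Cmd^n$. The integer $A\ge3$ depends only on $q$. It is large enough that $\beta^nm\ge m^{9/10}$ and that \eqref{e10} below holds. The bounds on $N$ and $m$ in the lemma are then clear.

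We need the following hashing property.
\begin{itemize}
\item[(H)] Let $f_1,\dots,f_{d'}:\Z_L\to\Z_{Cm'}$ each have fibers of equal size. There is a list of $\lceil\log_2(ed'L/m')\rceil+1$ permutations of $\Z_L$ with the following property. For any set of at most $m'$ pairs $(g,u)\in\Z_L\times[d']$ with distinct $g$'s, some $\pi$ in the list makes at most $m'/8$ of the pairs share their value $f_u(\pi(g))$ with another pair.
\end{itemize}
To see this, take $\pi$ uniform and reveal the values one at a time. Each repeats an earlier value with conditional probability at most $(L/C)/(L-m')\le2/C$. Failure requires at least $m'/16$ repeats, so it has probability at most $2^{m'}(2/C)^{m'/16}\le2^{-m'}$. There are at most $(ed'L/m')^{m'}$ sets of pairs. A union bound shows that a list of independent permutations works with positive probability. We fix all the lists used below in advance.

Given a map $g$ that assigns a \emph{state} to each element of $[N]$, \emph{cleaning} replaces $x\in[0,1]^N$ by
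$$\Big(\big(x_i-\max\{x_j:\ j\ne i,\ g(j)=g(i)\}\big)^+\Big)_{i\in[N]},\qquad\max\emptyset:=0.$$
It leaves at most one positive entry in each state, and it does not change an entry that is the only positive one in its state. It is $3$-Lipschitz. Indeed, within a state two outputs differ in at most two coordinates, each by at most twice the largest difference of the inputs in that state.

\medskip\noindent\textbf{Step 2: the selection rule.}
For $s\in[n]$, $a\in[q]$, and each power of two $L\in[C\beta^nm,Cm]$, take independent skew-symmetric $L\times L$ matrices $G^{s,a,L}$ with independent standard normal entries above the diagonal. There are $O(n^2)$ of them, each distributed as $(X-X^\top)/\sqrt2$. By (F2), with probability tending to one as $n\to\infty$,
\begin{itemize}
\item[(G1)] $\|G^{s,a,L}\|\le3\sqrt L$ for all $s,a,L$.
\end{itemize}
Assume (G1) and fix an $m$-set $S$. Whenever there is a choice below, take the first option. We maintain the following invariant at the start of stage $s$.
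\begin{itemize}
\item[(I)] There are a power of two $m_s\in[\beta^{s-1}m,m]$, a state map $g_s:[N]\to\Z_{L_s}$ with $L_s:=Cm_s$, and scores $x^s\in[0,1]^N$ supported in $S$. At most $m_s$ scores are positive, at least $m_s/8$ are equal to $1$, and $g_s$ is injective on $\supp x^s$.
\end{itemize}
To begin, identify $[N]$ with $\Z_{Cm}\times[d]^n$. Apply (H) with $L=N$, $d'=1$, $m'=m$ and the first coordinate map. This gives a list of $O(n)$ permutations. Choose one, $\pi$, that works for $S$, and write
$$\pi(i)=(g_1(i),u_1(i),\dots,u_n(i)).$$
Let $m_1=m$, and let $x^1$ be $1_S$ cleaned with respect to $g_1$. Then (I) holds. Stage $s$ has three parts.

\emph{Tests.} Let $w^0_g$ be the maximum of $(2x^s_i-1)^+$ over the elements $i$ in state $g$. For $a=1,\dots,q$ in turn, put
$$v^a:=w^{a-1}/\|w^{a-1}\|,\qquad z^a:=G^{s,a,L_s}v^a.$$
If $z_g^a\ge q$ for at least $\beta m_s$ states $g\in\supp w^0$, halt with \emph{type} $a$ and set $\chi_g:=\clip(z^a_g-q+1)$. Otherwise set $w^a_g:=w_g^{a-1}\clip(z_g^a+2)$ and continue. If there is no halt, the type is $0$ and $\chi_g:=\clip(\min_az^a_g+3)$.

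Let $\mu_a:=\|w^a\|_1$. We claim that whenever $w^a$ is defined,
\begin{equation}\label{e9}
\mu_a\ge(2q+2)^{-a}m_s/8\ge\beta m_s,\quad\text{and hence}\quad\|w^a\|\ge\beta\sqrt{m_s}.
\end{equation}
For $a=0$ this follows from (I). For $a\ge1$, skew-symmetry gives $\sum_gw^{a-1}_gz^a_g=0$. As test $a$ did not halt, the Cauchy--Schwarz inequality yields
$$\mu_{a-1}-\mu_a\le\sum_gw_g^{a-1}(z^a_g)^-=\sum_gw_g^{a-1}(z^a_g)^+\le q\mu_a+\sqrt{\beta m_s}\,\|z^a\|.$$
By (G1) and induction, the last term is at most $3\sqrt{\beta C}\,m_s\le\mu_{a-1}/2$. So $\mu_a\ge\mu_{a-1}/(2q+2)$, which proves \eqref{e9}.

For every type, $\chi_g=1$ on at least $\beta m_s$ states of $\supp w^0$. For type $0$, the states of $\supp w^q$ will do. Therefore the vector
$$y_i:=\min\{2x^s_i,\ \chi_{g_s(i)}\}$$
has at least $\beta m_s$ entries equal to $1$, and at most $m_s$ positive entries.

\emph{Rescaling.} Let $\nu_j:=\#\{i:\ y_i>0,\ y_i\ge j/J\}$. Since $\nu_0\le2^J\nu_J$, we can choose $j\in[J]$ with $\nu_{j-1}\le2\nu_j$. Let $m_{s+1}$ be the least power of two that is at least $\nu_{j-1}$, so that $\beta m_s\le m_{s+1}\le m_s$. The vector $y'_i:=\clip(Jy_i-j+1)$ has at most $m_{s+1}$ positive entries, and $\nu_j\ge m_{s+1}/4$ entries equal to $1$.

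\emph{Hashing.} By (H) we can choose $\pi$ from a list of at most $D$ permutations so that, under
$$g_{s+1}(i):=\psi_{u_s(i)}\big(\pi(g_s(i))\big)\bmod L_{s+1},$$
at most $m_{s+1}/8$ elements of $\supp y'$ share their state with another one. Here the $\psi_u$ are the permutations of $\Z_{L_s}$ from (F1). Let $x^{s+1}$ be $y'$ cleaned with respect to $g_{s+1}$. Then (I) holds again.

Finally, let $o(S)$ be the first element of $\supp x^{n+1}$. The supports decrease, so $o(S)\in S$ and $\chi_{g_s(o(S))}>0$ at every stage $s$.

The \emph{transcript} of $S$ consists of the initial permutation and, for each stage, the type, $j$, $m_{s+1}$ and $\pi$. It determines all the maps $g_s$. The number of transcripts is at most $O(n)\big((q+1)J(J+1)D\big)^n$.

\medskip\noindent\textbf{Step 3: stability.}
Let $S$ and $S_0$ have the same transcript, with $|S\triangle S_0|\le2^{n+1}$. Write $\partial$ for the difference between corresponding vectors. Initially $\|\partial x^1\|\le3\cdot2^{(n+1)/2}$. At stage $s$, \eqref{e9} and (G1) give
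\begin{gather*}
\|\partial w^0\|\le2\|\partial x^s\|,\qquad\|\partial v^a\|\le\frac{2\|\partial w^{a-1}\|}{\beta\sqrt{m_s}},\qquad\|\partial z^a\|\le\frac{6\sqrt C}\beta\|\partial w^{a-1}\|,\\
\|\partial w^a\|\le\|\partial w^{a-1}\|+\|\partial z^a\|,\qquad\|\partial\chi\|\le\sum_a\|\partial z^a\|,\\
\|\partial y\|\le2\|\partial x^s\|+\sqrt2\,\|\partial\chi\|,\qquad\|\partial x^{s+1}\|\le3J\|\partial y\|.
\end{gather*}
The bound on $\partial y$ holds because each state contains at most two elements with a positive score in either run. Hence $\|\partial w^a\|$ and $\|\partial x^{s+1}\|$ are at most $\Lambda\|\partial x^s\|$, where $\Lambda\ge1$ depends only on $q$. If $A$ is large enough, then in every test of every stage
\begin{equation}\label{e10}
\|\partial v^a\|\le\frac{6\Lambda^n2^{(n+1)/2}}{\beta\sqrt{\beta^nm}}\le m^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 4: two more properties of the matrices.}
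Let $M:=\lceil m^{2/3}\rceil$. With probability tending to one, the following hold for all $s$ and $L$, where $G^a=G^{s,a,L}$.
\begin{itemize}
\item[(G2)] For all unit vectors $v^1,\dots,v^q$ supported in a common set of $L/C$ states, each of the sets
$$\{g:\ \min_a(G^av^a)_g\ge-4\},\qquad\{g:\ (G^av^a)_g\ge q-2\}\quad(a\in[q])$$
has at most $3\eta L$ elements.
\item[(G3)] For each $a$ and each $m$-set $S_0$, fewer than $M$ states are \emph{exceptional}. A state $g$ is exceptional if there is an $m$-set $S$ with $|S\triangle S_0|\le2^{n+1}$ such that both runs use $G^a$, their inputs to it satisfy $\|\partial v^a\|\le m^{-1/4}$, and $|(G^a\partial v^a)_g|>1$.
\end{itemize}

For (G2), fix the support $Q$. The vectors $(G^a_{gg'})_{a\in[q],g'\in Q}$, $g\notin Q$, are independent and standard normal, and there are at least $L/2$ of them. Each condition in (G2) asks such a vector to lie in a set of probability at most $\eta$. This set is defined by at most $q$ half-spaces, each in a fixed group of $|Q|$ coordinates. So (F3) applies with $\sigma=(eC)^{2qL/C}$. There are at most $(eC)^{L/C}$ choices of $Q$. By \eqref{e8}, outside an event of probability exponentially small in $L$, all the sets in (G2) have at most $|Q|+2\eta L\le3\eta L$ elements.

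For (G3), condition on the matrices of earlier stages and earlier tests. This determines the inputs to $G^a$ for all sets whose run reaches it, and $G^a$ is independent of them. Fix $S_0$, distinct states $h_1,\dots,h_M$, signs, and sets $S_1,\dots,S_M$ whose input differences $\partial_1,\dots,\partial_M$ have norm at most $m^{-1/4}$. Since the rows $h_j$ are distinct, $\sum_j\pm(G^a\partial_j)_{h_j}$ is centered normal with variance at most $2\sum_j\|\partial_j\|^2\le2M/\sqrt m$. It exceeds $M$ with probability at most $\exp(-M\sqrt m/4)$. The number of choices is at most
$$N^m\big(2N(N+1)^{2^{n+1}}\big)^M=\exp\big(O(nm+n2^nM)\big).$$
Since $A\ge3$, the exponent is negligible compared with $M\sqrt m$. A union bound proves (G3).

For large $n$, fix matrices that satisfy (G1)--(G3).

\medskip\noindent\textbf{Step 5: counting the selected elements.}
Fix $R$ and a transcript. Consider the $m$-sets $S$ with this transcript and $|S\triangle R|\le2^n$, and let $S_0$ be one of them. For each stage $s$, let $B_s$ consist of the set in (G2) given by the type and the vectors of $S_0$, together with the exceptional states of the tests performed. For large $n$,
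$$|B_s|\le3\eta L_s+qM\le4\eta L_s.$$
At stage $s$, the state $g=g_s(o(S))$ has $\min_az^a_g>-3$ in the run of $S$ if the type is $0$, and $z_g^a>q-1$ if the type is $a$. By \eqref{e10}, the corresponding numbers for $S_0$ differ by at most $1$ unless $g$ is exceptional. Hence
$$g_s(o(S))\in B_s,\qquad s=1,\dots,n.$$

Let $i$ be uniform in $[N]$, so that $g_1(i),u_1(i),\dots,u_n(i)$ are independent and uniform. Put
$$f_s(g):=L_s\,\PP\big(g_s(i)=g,\text{ and }g_{s'}(i)\in B_{s'}\text{ for all }s'\le s\big).$$
In this paragraph norms are in $L^2$ of the uniform probability on $\Z_{L_s}$. We have $\|f_1\|\le2\sqrt\eta$ and $f_{s+1}=1_{B_{s+1}}Pf_s$. The operator $P$ is composed of a permutation, the adjoint of the operator in (F1), and averaging over residue classes. It preserves constants and has norm at most $\eta$ on functions of mean zero. Splitting $f_s$ into its mean and the remainder gives
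$$\|f_{s+1}\|\le(2\sqrt\eta+\eta)\|f_s\|\le3\sqrt\eta\,\|f_s\|.$$
So at most $(3\sqrt\eta)^nN$ elements $i$ satisfy $g_s(i)\in B_s$ for all $s$.

Summing over the transcripts and using \eqref{e8}, we find that $o$ takes at most $O(n)4^{-n}N\le2^{-n}N$ values on the $m$-sets within distance $2^n$ of $R$.\qed

\end{document}
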